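# Reuse-MCTS: Near-optimal tree search under any number of breakpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralised Monte Carlo tree search (Dec-MCTS), a robot scores its plans against a distribution over its teammates' plans, and each message it receives changes that distribution. The main theorem of Best et al. (2019) bounds the bias at the root after $t$ rollouts by $O(\log t\sqrt{\Upsilon/t})$. It holds after a transitory period and needs the number of breakpoints $\Upsilon$ to be known and bounded. We replace $\Upsilon$ by the *novelty* $\Lambda$ of the messages. Novelty is at most the number of distinct messages, and can stay constant when the distribution changes abruptly in every round. On a tree with $N$ leaves, our policy has bias $O(\log t\sqrt{N\Lambda/t})$, with no transitory period and no knowledge of $\Lambda$. A more general form of the bound covers unbounded novelty. We prove that this form is optimal, up to logarithmic factors, for every fixed stream of messages under worst-case delivery. This gives a necessary and sufficient condition for vanishing bias. If teammates can react to the robot's samples, the condition is unchanged, but the optimal worst-case exponent for bounded novelty falls from $1/2$ to $1/4$.

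**Keywords**

Decentralised Monte Carlo tree search, non-stationary bandits, importance sampling, minimax rates

## 1 Introduction

Robots that plan together must keep revising their predictions of one another. In Dec-MCTS (Best et al. 2019), each robot searches a tree of its own actions and completes each rollout by sampling its teammates' plans from the latest distribution it has received. The value of a leaf therefore moves during the search, and the robot must decide how much of its earlier work is still useful.

Best et al. answer this by discounting old rollouts. For a tree of depth $D$ and branching factor $K$, their Theorem 1 states that the resulting policy, D-UCT, has root bias

$$O\left(KD\log(t)\sqrt{\mathbb E[\Upsilon_t]/t}\right), \tag{1}$$

and that its failure probability tends to zero. Here $\Upsilon_t$ counts breakpoints, and is assumed known and bounded. The constant depends on the reward gaps, and the bound applies only after an unquantified transitory period.

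The age of a rollout is a poor guide to its relevance. The robot knows which teammate plans it sampled, and how likely those plans are under the new message. We use this information to reweight old rollouts. The cost of a message is then governed by the probability mass that it adds to what earlier messages have already covered.

Our analysis turns this observation into upper and lower bounds that match, up to logarithms, for every stream of messages. The lower bound is the harder part. Uncertainty in one message cannot be planted independently of the others, because later messages may put heavy weight on the same plans. We remove this interference with a determinant argument.

### 1.1 Contributions

Let $N=K^D$. Theorem 1 gives one anytime policy with bias $O(\log t\sqrt{N\Lambda/t})$ for any number of breakpoints. With a reward gap $\Delta$, the same policy has bias $O(N\Lambda\log^2 t/(\Delta t))$. Its failure probability is at most $t^{-2}$ under an explicit condition. On smooth trees, $N$ can be replaced by a count of near-optimal nodes.

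Theorem 2 shows that the general form of this bound cannot be improved by more than logarithmic factors on any stream. Proposition 1 treats teammates that react to the search. These results concern a new tree policy, which uses only information that a Dec-MCTS robot already has. They are not sharper bounds for D-UCT itself.

Section 2 reviews earlier work, Section 3 states the problem and Section 4 describes the policy. Section 5 contains the analysis, with supporting proofs in the Appendix. Section 6 gives examples and Section 7 concludes.

## 2 Related work

### 2.1 Monte Carlo tree search

The analysis of D-UCT combines those of UCT (Kocsis and Szepesvári 2006) and discounted UCB (Garivier and Moulines 2011). Coquelin and Munos (2007) showed that the transitory period of UCT can be extremely long, and proposed policies for smooth trees. We use their type of smoothness as an optional assumption. Shah et al. (2019) give finite-time guarantees using polynomial bonuses. Later decentralised planners learn models of teammates (Czechowski and Oliehoek 2020) or coordinate by regret matching (Nguyen et al. 2024). Our concern is the best rate at which one tree can follow changing messages.

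### 2.2 Non-stationary bandits

When only payoffs are observed, the optimal average regret is of order $\sqrt{N(1+\Upsilon)/t}$ up to logarithms, even for unknown $\Upsilon$ (Auer et al. 2019). It suffices to count significant changes of the best arm (Suk and Kpotufe 2022). Zhang (2026) studies the adversarial analogue. For drift of total size $V\ge1$, the optimal rate is $(NV/t)^{1/3}$ (Besbes et al. 2014).

Restarting whenever a message arrives also gives $\sqrt{N(1+\Upsilon)/t}$. This is the right rate for messages with disjoint supports, where our bound loses a logarithm. For overlapping messages, our bound can be of order $\log t/\sqrt t$ while all of these bounds are vacuous.

### 2.3 Context distributions and importance sampling

The closest model is the bandit with context distributions of Kirschner and Krause (2019), in which the realised context may be revealed after the action. Their guarantees depend on a feature dimension or a kernel information gain. For a general utility, the feature dimension grows with the number of joint teammate plans. Our bounds do not depend on that number.

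Our estimator is a truncated form of the balance heuristic (Veach and Guibas 1995), as used by Papini et al. (2019). Ma et al. (2022) study minimax evaluation of a single target distribution. Eldowa et al. (2024) bound regret by a chi-squared capacity when the learner chooses among known distributions. In our problem the distributions are imposed, and their order matters. We obtain independence between samples through the layering device of Auer (2002).

Novelty is related to eluder dimension (Russo and Van Roy 2013). It is bounded by the coverability of the messages in the sense of Xie et al. (2023), and Section 6 shows that it can be far smaller.

## 3 Problem statement

We take the viewpoint of one robot. Its tree has depth $D$, branching factor $K\ge2$ and $N=K^D$ leaves. The joint plans of its teammates form a finite or countable set $\mathcal Y$. A *message* is a probability distribution on $\mathcal Y$. For a message $p$ and a function $g$, write $p[g]=\sum_y p(y)g(y)$.

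The teammates produce a finite or infinite *stream* of messages $p_1,p_2,\ldots$. In round $u$, the robot holds $q_u=p_{s(u)}$, where the *schedule* $s$ is nondecreasing. Messages may thus be lost, or remain in use for many rounds. For upper bounds at time $t$, one may take the stream to be $q_1,\ldots,q_t$ itself.

After seeing $q_u$, the robot selects a leaf $x_u$ and draws $y_u\sim q_u$. It observes $y_u$ and a payoff $F_u\in[0,1]$. The conditional law of the payoff depends only on $(x_u,y_u)$, and its mean is the utility $f(x_u,y_u)$. The robot has access to $f$ only through these rollouts.

Let $\mu_u(x)=q_u[f(x,\cdot)]$, $\mu_u^*=\max_x\mu_u(x)$ and $\Delta_u(x)=\mu_u^*-\mu_u(x)$. With $\bar F_t$ the average payoff at the root, the *bias* is

$$B_t=\mathbb E\left[\frac1t\sum_{u=1}^t\mu_u^*-\bar F_t\right]=\frac1t\,\mathbb E\sum_{u=1}^t\Delta_u(x_u). \tag{2}$$

If the messages eventually stop changing, the benchmark in (2) is within $O(1/t)$ of the final optimal payoff, with a constant equal to the time of the last change.

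From here on, $c$ denotes a positive absolute constant that may change between occurrences, and $O(\cdot)$ hides only absolute constants.

## 4 Reuse-MCTS

### 4.1 Algorithm overview

Each round passes through levels $\ell=1,2,\ldots$ with tolerances $\varepsilon_\ell=2^{-\ell}$. Level $\ell$ compares nodes at depth $d_\ell$, where $1\le d_1\le d_2\le\cdots\le D$. The default is $d_\ell=D$. Every node $v$ has a fixed representative leaf $x(v)$ in its subtree.

The robot keeps a *table* of rollouts for each pair $(v,\ell)$. If the tables of all candidates can evaluate the current message, it prunes the poor candidates and moves to the next level. Otherwise it adds one rollout to a table that cannot. Pruning starts afresh in each round, while the tables are kept.

**Algorithm 1** Round $u$ of Reuse-MCTS.

1. Let $\mathcal A$ be the set of nodes at depth $d_1$, and let $\ell=1$.
2. If the table $(v,\ell)$ is not ready for some $v\in\mathcal A$, take the first such $v$ in a fixed order. Select $x_u=x(v)$, append $(q_u,y_u,F_u)$ to that table, and end the round.
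3. Otherwise, keep the nodes $v\in\mathcal A$ with $\hat\mu(v,\ell)\ge\max_{v'\in\mathcal A}\hat\mu(v',\ell)-3\varepsilon_\ell$.
4. Replace each kept node by its descendants at depth $d_{\ell+1}$, or by itself if $d_{\ell+1}=d_\ell$. Increase $\ell$ by one and return to step 2.

### 4.2 Reweighted node statistics

Let $L_u=4\log(2u)$. Suppose that at the start of round $u$, table $(v,\ell)$ holds the rounds in a set $\Psi$. Define

$$Q=\sum_{j\in\Psi}q_j,\qquad \eta=\frac{\varepsilon_\ell}{4L_u},\qquad w(y)=\min\left\{\eta,\frac{q_u(y)}{Q(y)}\right\}. \tag{3}$$

Throughout, a ratio with zero denominator is $+\infty$. The statistics of the table are

$$\hat\mu(v,\ell)=\sum_{j\in\Psi}w(y_j)F_j,\qquad \beta(v,\ell)=\frac{q_u[w]}{\eta}. \tag{4}$$

The table is *ready* if $\beta(v,\ell)\le\varepsilon_\ell/4$. Readiness depends on the stored messages, but not on the stored samples or payoffs. An empty table has $\beta=1$, so every round ends.

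As in (1), we measure effort in rollouts. Computing $\beta$ needs no evaluation of $f$, but it does need a sum over the support of $q_u$.

## 5 Analysis

We first analyse a single table and then the whole tree. We then prove the lower bound and consider reactive teammates. The lemmas and Proposition 1 are proved in Appendix A.

### 5.1 Reweighting applied to a single node

#### 5.1.1 Technical preliminaries

Our first assumption matches the switching bandit model of Garivier and Moulines (2011), on which (1) rests.

**Assumption 1.** *The stream and schedule are fixed in advance.*

The policy need not know them. Random messages that are independent of the robot's search are covered by conditioning. An example is a team in which each robot listens only to robots of higher priority.

**Assumption 2.** *For all $u$ and $\ell$, any leaves $x,x'$ below the same node of depth $d_\ell$ satisfy $|\mu_u(x)-\mu_u(x')|\le\varepsilon_\ell$.*

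This holds automatically for the default $d_\ell=D$.

The *novelty* of a finite sequence of messages is

$$\nu(p_1,\ldots,p_k)=\sum_{i=1}^k\left\|(p_i-P_{i-1})_+\right\|_1,\qquad P_{i-1}=\sum_{j<i}p_j. \tag{5}$$

Let $\Lambda_k$ be the supremum of $\nu$ over subsequences of the stream of length at most $k$, and let $\Lambda=\sup_k\Lambda_k$. Then $1\le\Lambda_k\le k$. For real $n>0$, define the *rate function*

$$\omega(n)=\sup_{k\ge1}\min\left\{\frac{\Lambda_k}{k},\sqrt{\frac{\Lambda_k}{n}}\right\}. \tag{6}$$

This function is nonincreasing, equals $1$ for $n\le1$, and is at least $n^{-1/2}$ for $n\ge1$. Directly from (6), for $a\ge1$ and all $k$,

$$\omega(n)\le\sqrt{\Lambda/n},\qquad \omega(n/a^2)\le a\,\omega(n),\qquad \Lambda_k\le k\,\omega(n)+n\,\omega(n)^2. \tag{7}$$

Suppose that the stream changes $\Upsilon$ times and has total variation $V=\sum_{i\ge2}\|(p_i-p_{i-1})_+\|_1$. Then

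$$\Lambda\le\sum_y\sup_i p_i(y)\le\min\{1+V,\ 1+\Upsilon,\ |\mathcal Y|\}. \tag{8}$$

For the first inequality, replace $P_{i-1}$ in (5) by the smaller function $\max_{j<i}p_j$ and telescope. For the second, note that the running maximum grows by at most $(p_i-p_{i-1})_+$ at step $i$, and that $V\le\Upsilon$.

#### 5.1.2 Theoretical analysis

Call round $u$ *good* if every table that is ready in that round satisfies $|\hat\mu(v,\ell)-\mu_u(x(v))|\le\varepsilon_\ell$.

**Lemma 1.** Accuracy of Ready Tables. *Under Assumption 1, round $u$ fails to be good with probability at most $1/(8u^3)$.*

The next lemma relates novelty to the bias and variance of importance weights.

**Lemma 2.** Cumulative Cost of Reweighting. *Let $\alpha\ge0$ and $\Gamma\ge1$. Suppose that, for every $k$, each subsequence of $p_1,\ldots,p_n$ of length $k$ has novelty at most $\alpha k+\Gamma$. Then, for $0<\eta\le1$,*

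$$\sum_{i=1}^n\|(p_i-\eta P_{i-1})_+\|_1\le\alpha n+\Gamma/\eta, \tag{9}$$

$$\sum_{i=1}^n p_i\left[\min\{\eta,p_i/P_{i-1}\}\right]\le2\alpha n\eta+2\Gamma(1+\log n). \tag{10}$$

It follows that a table cannot request many rollouts.

**Lemma 3.** Number of Stored Rollouts. *Suppose that $\Lambda_k\le\alpha k+\Gamma$ for all $k$, with $\alpha\ge0$ and $\Gamma\ge1$. If $\varepsilon_\ell\ge16\alpha$, then after $t$ rounds each table of level $\ell$ has at most $64\Gamma L_t^2/\varepsilon_\ell^2$ entries.*

### 5.2 Reweighting applied to trees

Call a node of depth $d_\ell$ *competitive at level $\ell$* if, in some round $u\le t$, every leaf below it has gap at most $14\varepsilon_\ell$. Let $N_t$ be the largest number of competitive nodes at any one level. Always $1\le N_t\le N$.

**Theorem 1.** *Run Reuse-MCTS under Assumptions 1 and 2. For $t\ge1$, let $\omega_t=\omega\big(t/(N_tL_t^2)\big)$.*

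*(a) The bias at the root satisfies*

$$B_t\le337\,\omega_t\le337\,L_t\sqrt{N_t\Lambda/t}. \tag{11}$$

*(b) If every nonzero gap up to round $t$ is at least $\Delta\in(0,1]$, then*

$$B_t=O\left(\frac{N_t\Lambda L_t^2}{\Delta t}\right). \tag{12}$$

*(c) Let the robot recommend the child of the root visited most often in rounds $t/2<u\le t$. Call this a failure if every leaf below that child has gap at least $\Delta$ in all of these rounds. If $\omega_t<\Delta/(672K)$, the probability of failure is at most $t^{-2}$.*

*Proof.* Consider a good round $u$ and fix an optimal leaf. Suppose that its ancestor $v^*$ is a candidate at level $\ell$, and that the round passes this level. Then $\hat\mu(v^*,\ell)\ge\mu_u^*-2\varepsilon_\ell$, while no candidate has an estimate above $\mu_u^*+\varepsilon_\ell$. So $v^*$ is kept. By induction, the optimal leaf has an ancestor among the candidates at every level reached.

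Every kept node has an estimate of at least $\mu_u^*-5\varepsilon_\ell$. All leaves below it therefore have gap at most $7\varepsilon_\ell=14\varepsilon_{\ell+1}$. Hence a good round that ends at level $\ell$ uses a competitive node and has gap at most $14\varepsilon_\ell$. For $\ell=1$ this is trivial.

We claim that, on every sample path,

$$\sum_{u\le t,\ u\text{ good}}\Delta_u(x_u)\le336\,t\,\omega_t. \tag{13}$$

Put $n_0=t/(N_tL_t^2)$. If $n_0<1$, then $\omega_t=1$ and the claim holds. Otherwise (7) lets us apply Lemma 3 with $\alpha=\omega_t$ and $\Gamma=n_0\omega_t^2\ge1$. A level with $\varepsilon_\ell\ge16\omega_t$ contributes at most

$$N_t\cdot\frac{64\Gamma L_t^2}{\varepsilon_\ell^2}\cdot14\varepsilon_\ell=\frac{896\,t\,\omega_t^2}{\varepsilon_\ell}.$$

These terms form a geometric series with sum at most $112\,t\,\omega_t$. Every other good round has gap at most $224\,\omega_t$. This proves (13).

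By Lemma 1, the expected number of rounds that are not good is less than $1$. Since $t\omega_t\ge1$, part (a) follows from (13) and (7).

For (b), apply Lemma 3 with $\alpha=0$ and $\Gamma=\Lambda$. Good rounds at level $\ell$ contribute at most $896N_t\Lambda L_t^2/\varepsilon_\ell$, and they contribute nothing if $14\varepsilon_\ell<\Delta$. Summing over levels and adding the other rounds gives (12).

For (c), the recommended child is visited at least $t/(2K)$ times in the window. If every round in the window is good, a failure makes the left side of (13) at least $\Delta t/(2K)>336\,t\,\omega_t$, which is impossible. The failure probability is therefore at most $\sum_{t/2<u\le t}1/(8u^3)\le t^{-2}$. □

**Remark 1.** By (8), the bound (11) recovers the dependence on $t$ and $\Upsilon$ in (1), where each change of message counts as a breakpoint. It needs no gap, no knowledge of $\Upsilon$ and no transitory period. The factor $\sqrt N$ cannot be avoided in a bound valid at all times on general trees, as Theorem 2 shows. △

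**Remark 2.** Suppose that $f$ also changes, without notice, at up to $S$ fixed times, where $1\le S\le t$. Take $d_\ell=D$, assume the gap condition of (b), and restart the policy every $W=\lceil L_t\sqrt{Nt/S}\rceil$ rounds. Windows containing a change cost at most $SW$ in total, and (12) applies to the others. The bias is then $O((\Lambda/\Delta)L_t\sqrt{NS/t})$. With a constant message, $\Lambda=1$, so the dependence on time and breakpoints in (1) is also recovered for a known number of hidden changes. △

### 5.3 A lower bound for every stream

We want to hide a different best leaf in each of many messages. This needs perturbations of the utility that can be added together, that each affect essentially one message, and that earlier rollouts barely detect.

**Lemma 4.** Nearly Independent Perturbations. *Let $0<\rho\le1$, and let a sequence of $k$ messages have novelty $\lambda\ge k\rho/2$. There are a number $m\in[\rho/4,1]$, a subsequence $p_1,\ldots,p_h$ with $hm\ge c\lambda/\log^2(2/\rho)$, numbers $m_i\ge m$, and functions $g_1,\ldots,g_h$ such that, for all $y$ and $i$,*

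$$\sum_l g_l(y)^2\le1, \tag{14}$$

$$\sum_l\left(p_i[g_l]-m_i\mathbf 1_{\{l=i\}}\right)^2\le(m/20)^2, \tag{15}$$

$$\sum_{j\le i}p_j[g_i^2]\le4m. \tag{16}$$

**Theorem 2.** *Fix any stream, any $N\ge2$ and any $t\ge1$, and let $\rho=\omega(t/N)$. There is a schedule such that every policy, even one that knows the stream and schedule, has*

$$B_t\ge\frac{c\,\rho}{\log(2/\rho)} \tag{17}$$

*for some utility with Bernoulli payoffs.*

*Proof.* By (6), some subsequence has a length $k$ and novelty $\lambda$ with $\lambda/k\ge\rho/2$ and $\sqrt{N\lambda/t}\ge\rho/2$. Apply Lemma 4 to it. Deliver $p_1,\ldots,p_h$ in order, each for a block of $b=\lceil t/h\rceil$ rounds, stopping at round $t$. Put

$$r=\left\lceil\log_2\frac{6400}{m}\right\rceil,\qquad \sigma=\min\left\{\frac1{8\sqrt r},\ \frac1{33}\sqrt{\frac{N}{bm}}\right\}.$$

Draw independent uniform leaves $\theta_l$ and uniform signs $\xi_l$, for $l\le h$. Define

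$$X_x(y)=\sum_l\mathbf 1_{\{\theta_l=x\}}\xi_lg_l(y),\qquad f(x,y)=\tfrac12+\operatorname{clip}(\sigma X_x(y)),$$

where clip is projection onto $[-1/4,1/4]$. Fix a round $u$ in block $i$, and write

$$\mu_u(x)=\tfrac12+\sigma m_i\xi_i\mathbf 1_{\{\theta_i=x\}}+\sigma Z_x+W_x.$$

Here $Z_x=p_i[X_x]-m_i\xi_i\mathbf 1_{\{\theta_i=x\}}$, and $W_x$ is the error due to clipping.

*The errors are small.* By (15) and independence of the signs, $\mathbb E\sum_xZ_x^2\le(m/20)^2$. Thus $\max_x|Z_x|\le m/4$, except with probability at most $1/25$.

Given the $\theta_l$, Khintchine's inequality bounds $\mathbb E X_x(y)^{2r}$ by $r^r\big(\sum_{l:\theta_l=x}g_l(y)^2\big)^r$. By (14), these bounds sum over $x$ to at most $r^r$. Since $(|z|-1/4)_+\le(4z)^{2r}$,

$$\mathbb E\sum_x|W_x|\le(16r\sigma^2)^r\le2\sqrt r\,\sigma\,4^{1-r}\le8\sigma2^{-r}\le\frac{\sigma m}{800}.$$

Thus $\max_x|W_x|\le\sigma m/8$, except with probability at most $1/100$. If both error bounds hold and $\xi_i=1$, every leaf other than $\theta_i$ has gap at least $\sigma m/4$.

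*The best leaf is hard to find.* Let $\mathbb P$ be the joint law of $(\theta,\xi)$ and the history through round $u$. Let $\mathbb P_0$ be the same law with the term $l=i$ omitted from every $X_x$. Under $\mathbb P_0$, the pair $(\theta_i,\xi_i)$ is independent of the history, so

$$\mathbb P_0(\xi_i=1,\ x_u\ne\theta_i)=\tfrac12(1-1/N)\ge\tfrac14.$$

The divergence between Bernoulli laws with means $z,z'\in[1/4,3/4]$ is at most $\frac{16}3(z-z')^2$. Clipping is a contraction, so the chain rule and (16) give

$$D_{\mathrm{KL}}(\mathbb P_0\,\|\,\mathbb P)\le\frac{16\sigma^2}{3}\,\mathbb E_0\sum_{j\le u}\mathbf 1_{\{x_j=\theta_i\}}g_i(y_j)^2\le\frac{64\sigma^2bm}{3N}\le\frac1{50}.$$

By Pinsker's inequality, the two laws are within $1/10$ in total variation. Therefore

$$\mathbb E\Delta_u(x_u)\ge\left(\tfrac14-\tfrac1{10}-\tfrac1{25}-\tfrac1{100}\right)\frac{\sigma m}4=\frac{\sigma m}{40}.$$

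It remains to bound $\sigma m$. We have $m\ge\rho/4$ and $r=O(\log(2/\rho))$. If $h\le t$, then $b\le2t/h$ and $\sqrt{Nm/b}\ge c\rho/\log(2/\rho)$. If $h>t$, then $b=1$ and $\sqrt{Nm/b}\ge m$. In both cases $\sigma m\ge c\rho/\log(2/\rho)$. Averaging over $u$ proves (17) for the random utility, and hence for one of its realisations. □

For a given stream and tree, let $B_t^*$ be the infimum over policies of the worst-case bias over schedules and payoff laws.

**Corollary 1.** *For every stream,*

$$c\,\omega(t/N)/L_t\le B_t^*\le337\,L_t\,\omega(t/N).$$

*Moreover, $B_t^*\to0$ if and only if $\Lambda_k=o(k)$. If $\Lambda_k$ is of order $k^a$ with $0\le a<1$, then for $t\ge N$ the optimal bias is of order $(N/t)^{(1-a)/(2-a)}$, up to logarithmic factors.*

*Proof.* The display follows from (7), (11) and (17), taking $d_\ell=D$ and using $\rho\ge t^{-1/2}$. If $\Lambda_k=o(k)$, then $\omega(n)\to0$, and the first inequality in (11) gives $B_t^*\to0$. Otherwise $\omega$ is bounded away from zero, and so is the right side of (17). The last statement follows by balancing the two terms of (6) at $k\approx n^{1/(2-a)}$. □

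### 5.4 Reactive teammates

We now drop Assumption 1. Let $\mathcal Q$ be a set of messages, and define $\Lambda_k$ and $\omega$ using all finite sequences from $\mathcal Q$.

**Proposition 1.** *Suppose that each $q_u\in\mathcal Q$ may depend on the robot's entire history before round $u$, including its samples.*

*(a) For every $\mathcal Q$ and $t$, some policy has $B_t=O\big(N^{3/4}\sqrt{\omega(t/L_t)}\big)$.*

*(b) For $N=2$ and every $t$, there is a set $\mathcal Q$ with $\Lambda\le2$ on which every policy has worst-case bias at least $ct^{-1/4}$.*

Theorem 2 applies to every finite sequence from $\mathcal Q$. So $\Lambda_k=o(k)$ remains necessary and sufficient for vanishing bias. For bounded novelty and fixed $N$, the worst-case exponent is exactly $1/4$. In particular, Assumption 1 cannot simply be removed from Theorem 1.

## 6 Examples: Message streams

### 6.1 Gradual updates

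Between changes of support, Dec-MCTS adjusts its distributions by small steps. If the messages have total variation $V$, then (8) and (11) give bias $O(L_t\sqrt{N(1+V)/t})$. The optimal rate from payoffs alone has exponent $1/3$ in place of $1/2$.

### 6.2 Abrupt updates in every round

Let each message be uniform on an arbitrary half of a finite set $\mathcal Y$. When $\mathcal Y$ is large, the number of breakpoints, the total variation and the dimension spanned by the messages can all be of order $t$. Yet $\Lambda\le2$ by (8), and the bias is $O(L_t\sqrt{N/t})$.

### 6.3 Messages near a common distribution

Suppose that $\sum_y p_i(y)^2/\bar p(y)\le\kappa$ for all $i$ and some unknown distribution $\bar p$. For any $k$ messages, the Cauchy–Schwarz inequality gives $\sum_y\max_ip_i(y)\le\sqrt{\kappa k}$. Hence $\Lambda_k\le\sqrt{\kappa k}$ and $\omega(n)\le(\kappa/n)^{1/3}$. The bias is $O((\kappa NL_t^2/t)^{1/3})$, however many plans and messages there are.

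### 6.4 Novelty compared with coverability

Let $|\mathcal Y|=M\ge4$ and $m=M^{-1/2}$. Let message $i$ put mass $m$ on plan $i$ and spread the rest uniformly over $\mathcal Y$. The coverability $\sum_y\max_ip_i(y)$ is at least $\sqrt M$. In any subsequence, however, term $j\ge2$ of (5) is at most $(m-(j-2)(1-m)/M)_+$. Summing gives $\Lambda\le3$. Coverability therefore cannot replace novelty in Corollary 1.

## 7 Conclusion and future work

For a fixed stream of messages, the optimal convergence rate at the root is determined, up to logarithms, by the growth of novelty. One anytime policy attains this rate without knowing the stream, and the number of breakpoints need not be bounded.

The upper and lower bounds differ by a factor of at most $O(\log^2t)$, which we have not closed. The readiness test may be expensive for large teams, and we have neither analysed a sampled version nor run experiments. Finally, Dec-MCTS teammates react to broadcasts but do not see private samples. That case lies between Assumption 1 and Proposition 1. The upper bound of Proposition 1 applies to it, but its optimal exponent remains open.

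## A Appendices

### A.1 Proofs

#### A.1.1 Proof of Lemma 1

*Proof.* We follow the layering argument of Auer (2002). For each round $j$ and level $\ell$, draw in advance an independent plan from $q_j$ and a payoff for each leaf. If round $j$ ends at level $\ell$, use these draws. This does not change the law of the process.

Whether a round reaches level $\ell$, and with which candidates, depends only on the messages and the tables of lower levels. Whether it is then stored at level $\ell$, and where, depends in addition only on which rounds are already stored at that level. By induction on levels and rounds, the index sets $\Psi$ of level $\ell$ are determined by the draws of lower levels.

Condition on those draws. For a table $(v,\ell)$, the set $\Psi$, the weights $w$ and readiness are now fixed. The summands of $\hat\mu$ are independent and lie in $[0,\eta]$. Since $Qw=\min\{q_u,\eta Q\}$, the conditional mean of $\hat\mu$ differs from $\mu_u(x(v))$ by at most

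$$\|(q_u-\eta Q)_+\|_1\le q_u(\{y:q_u(y)>\eta Q(y)\})\le\beta.$$

The conditional variance is at most $\sum_yQ(y)w(y)^2\le\eta\beta$. If the table is ready, Bernstein's inequality shows that the error is at most

$$\beta+\sqrt{2\eta\beta L_u}+\tfrac23\eta L_u\le\left(\tfrac14+\tfrac1{\sqrt8}+\tfrac16\right)\varepsilon_\ell<\varepsilon_\ell,$$

except with conditional probability at most $2e^{-L_u}=1/(8u^4)$.

A table is therefore both ready and inaccurate with probability at most $\mathbb P(\text{ready})/(8u^4)$. Ready tables are nonempty, so there are always fewer than $u$ of them. Summing over tables completes the proof. □

#### A.1.2 Proof of Lemma 2

*Proof.* For $0<z\le1$, let $\phi(z)=\sum_i\|(p_i-zP_{i-1})_+\|_1$. Keep each message independently with probability $z$. Given that $p_i$ is kept, the sum of the earlier kept messages has mean $zP_{i-1}$. By Jensen's inequality, the expected novelty of the kept subsequence is at least $z\phi(z)$. By hypothesis it is at most $\alpha zn+\Gamma$. This proves (9).

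For numbers $p,P\ge0$ and $w=\min\{\eta,p/P\}$,

$$\int_0^\eta(p-zP)_+\,dz=pw-\tfrac12Pw^2\ge\tfrac12pw.$$

The left side of (10) is therefore at most $2\int_0^\eta\phi(z)\,dz$. Since $\phi\le n$ and $\Gamma\ge1$, (9) gives $\phi(z)\le\alpha n+\Gamma\min\{n,1/z\}$. Finally, $\int_0^1\min\{n,1/z\}\,dz=1+\log n$. □

#### A.1.3 Proof of Lemma 3

*Proof.* Let $p_1,\ldots,p_n$ be the messages stored in the table. They form a subsequence of the stream, apart from repetitions. A repeated message contributes zero to (5) and can only reduce later terms, so Lemma 2 applies.

When $p_i$ was stored, the table had $\beta>\varepsilon_\ell/4$. The statistic $\beta=p_i[\min\{1,p_i/(\eta P_{i-1})\}]$ is nonincreasing in $\eta$. The inequality thus persists for $\eta=\varepsilon_\ell/(4L_t)$, which is no larger than the value used at the time. Multiplying by $\eta$, summing and applying (10),

$$n\eta\varepsilon_\ell/4\le2\alpha n\eta+2\Gamma L_t.$$

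Since $2\alpha\le\varepsilon_\ell/8$, we obtain $n\le16\Gamma L_t/(\eta\varepsilon_\ell)=64\Gamma L_t^2/\varepsilon_\ell^2$. □

#### A.1.4 Proof of Lemma 4

*Proof.* Let $\tau=1/100$ and $\mathcal L=\log(2/\rho)$.

*Step 1: disjoint sets.* Assign each $y$ to the last index $i$ with $p_i(y)>P_{i-1}(y)$, if there is one. Let $S_i$ be the set assigned to $i$, and let $m_i=p_i(S_i)$. A point $y\in S_i$ contributes at most $P_{i-1}(y)+(p_i(y)-P_{i-1}(y))=p_i(y)$ to the novelty. Unassigned points contribute nothing. Hence

$$\sum_im_i\ge\lambda,\qquad \sum_{j<i}p_j(S_i)\le m_i. \tag{18}$$

The second inequality is preserved when indices are deleted.

Indices with $m_i<\rho/4$ have total mass at most $\lambda/2$. The rest fall into $O(\mathcal L)$ classes of the form $m\le m_i<2m$, with $\rho/4\le m\le1$. Keep the class of largest total mass. Its size $k_1$ satisfies $k_1m\ge c\lambda/\mathcal L$.

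*Step 2: little mass on later sets.* By (18), $\sum_{i<l}p_i(S_l)\le2mk_1$ within this class. Keep each index independently with probability $\tau/4$. Then delete each kept $i$ for which $\sum_{l>i,\ l\text{ kept}}p_i(S_l)>\tau m$. The expected number deleted is at most $(\tau/4)^2\,2mk_1/(\tau m)=\tau k_1/8$.

Some outcome therefore leaves $n\ge\tau k_1/8$ indices. Relabel them $1,\ldots,n$. With $e_i$ the $i$th unit vector, we can write

$$\big(p_i(S_l)\big)_{l\le n}=b_i+m_ie_i+a_i. \tag{19}$$

Here $b_i$ is supported on coordinates $l<i$ and has $\|b_i\|_2\le1$. The vector $a_i$ is supported on coordinates $l>i$ and has $\|a_i\|_2\le\tau m$.

*Step 3: cancelling the mass on earlier sets.* The vectors $b_i$ may be much longer than $m$. We suppress a random selection of them and bound the cost through a determinant, in the spirit of partial colouring (Beck 1981).

Let $\delta=\tau m$. Form $J$ by including each index independently with probability $\pi=\tau^2/(2\log(1+\delta^{-2}))$, and note that $\pi\ge c/\mathcal L$. Define

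$$H=I+\delta^{-2}\sum_{j\in J}b_jb_j^\top,\qquad H^{-1}=GG^\top,$$

where $G$ is lower triangular with positive diagonal. The identity $G^\top HG=I$ gives

$$\|G\|_{\mathrm{op}}\le1,\qquad \|G^\top b_j\|_2\le\delta\quad(j\in J). \tag{20}$$

Each rank-one term multiplies the determinant by at most $1+\delta^{-2}$. Hence

$$\sum_i(1-G_{ii}^2)\le\sum_i\log G_{ii}^{-2}=\log\det H\le|J|\log(1+\delta^{-2}).$$

The right side has expectation $\tau^2n/2$. Call $i$ *intact* if $1-G_{ii}^2\le\tau^2$. By Markov's inequality, the expected number of intact indices is at least $n/2$.

Let $H_i$ be the principal submatrix of $H$ on coordinates $i,\ldots,n$, with $\det H_{n+1}=1$. Since $H=G^{-\top}G^{-1}$ and $G^{-1}$ is lower triangular, $\det H_i=\prod_{l\ge i}G_{ll}^{-2}$. Thus $G_{ii}^2=\det H_{i+1}/\det H_i$. A vector $b_j$ with $j\le i$ vanishes on coordinates $i,\ldots,n$. It follows that whether $i$ is intact is independent of whether $i\in J$.

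The set $J'$ of intact indices in $J$ therefore has expected size at least $\pi n/2$. Fix an outcome with $h=|J'|\ge\pi n/2$. Then $hm\ge c\lambda/\mathcal L^2$.

*Step 4: the perturbations.* Take the subsequence indexed by $J'$, and set $g_l=\sum_{j=1}^nG_{jl}\mathbf 1_{S_j}$ for $l\in J'$. The sets are disjoint and the rows of $G$ have norm at most $1$, which gives (14).

By (19), $p_i[g_l]$ is coordinate $l$ of $G^\top(b_i+m_ie_i+a_i)$. For intact $i$, we have $\|G^\top e_i-e_i\|_2^2\le2(1-G_{ii})\le2\tau^2$. Together with (20), this gives, for $i\in J'$,

$$\|G^\top(b_i+m_ie_i+a_i)-m_ie_i\|_2\le\tau m+2\sqrt2\,\tau m+\tau m\le m/20.$$

This proves (15). Finally, triangularity, (18) and the bound on the column norms of $G$ give

$$\sum_{j\le i}p_j[g_i^2]=\sum_{l\ge i}G_{li}^2\sum_{j\le i}p_j(S_l)\le\sum_{l\ge i}2m_lG_{li}^2\le4m.$$

Restricting the sum to $j\in J'$ proves (16). □

### A.2 Technical results for reactive teammates

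#### A.2.1 Proof of Proposition 1(a)

*Proof.* We combine Lemma 2 with two known results.

- Diagonal AdaGrad, run on a product of unit intervals with convex losses and gradients $\nabla_u$, has regret at most $\sqrt2\sum_j(\sum_u\nabla_{u,j}^2)^{1/2}$ (Duchi et al. 2011). The bound is obtained one coordinate at a time, so it allows countably many coordinates.
- For $\hat\mu\in[0,1]^N$ and $\gamma>0$, inverse gap weighting gives a random leaf $x$ such that, for every $\mu\in[0,1]^N$, $\mathbb E[\max\mu-\mu(x)]\le2N/\gamma+(\gamma/4)\mathbb E(\hat\mu(x)-\mu(x))^2$ (Foster and Rakhlin 2020).

Maintain an estimate $\hat f$ by AdaGrad on the losses $(q_u[\hat f(x_u,\cdot)]-F_u)^2$. Select $x_u$ by inverse gap weighting from $\hat\mu_u(x)=q_u[\hat f(x,\cdot)]$.

Put $\rho=\omega(t/L_t)$. We may assume $t\ge L_t$, since otherwise $\rho=1$. Apply Lemma 2 to $q_1,\ldots,q_t$ with $\alpha=\eta=\rho$ and $\Gamma=t\rho^2/L_t$. The sums in (9) and (10) are at most $2t\rho$ and $4t\rho^2$ respectively.

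Let $Q_u=\sum_{j\le u}q_j$ and $w_u=\min\{\rho,q_u/Q_{u-1}\}$. Then $q_u=(q_u-\rho Q_{u-1})_++w_uQ_{u-1}$, and $(w_uQ_{u-1})^2\le q_uw_uQ_t$. The triangle and Cauchy–Schwarz inequalities give, on every sample path,

$$\sum_y\Big(\sum_uq_u(y)^2\Big)^{1/2}\le2t\rho+\sqrt{t\cdot4t\rho^2}=4t\rho.$$

Gradient coordinate $(x,y)$ has magnitude at most $2q_u(y)\mathbf 1_{\{x_u=x\}}$. By Cauchy–Schwarz over the leaves, the regret of AdaGrad against $f$ is at most $8\sqrt{2N}\,t\rho$. Its expectation equals $\mathbb E\sum_u(\hat\mu_u(x_u)-\mu_u(x_u))^2$. Hence $B_t\le2N/\gamma+2\sqrt{2N}\,\gamma\rho$. Take $\gamma=N^{1/4}\rho^{-1/2}$. □

#### A.2.2 Proof of Proposition 1(b)

*Proof.* The teammates alter each message on the points already sampled, a device familiar from adaptive data analysis (Hardt and Ullman 2014).

Let $b=\lceil\sqrt t\rceil$, and let $k$ be the least odd integer above $Cb$, for a large absolute constant $C\ge2$. Let $\mathcal Y=\{1,\ldots,M\}\times\{\pm1\}$, with $M$ chosen below. Let $\mathcal Q$ contain all messages bounded by $1/M$. The argument for (8) gives $\Lambda\le2$.

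Draw $\theta,z(1),\ldots,z(M)$ independently and uniformly from $\{\pm1\}^k$. Given these, draw independent signs $h(j)$ with means $\frac12\operatorname{sign}\langle\theta,z(j)\rangle$. On plan $(j,s)$, leaf 1 pays $(1+sh(j))/2$ and leaf 2 pays $1/2$.

Divide time into blocks of length $b$. There are at most $b\le k/2$ blocks. Let $J_i$ be the set of indices $j$ sampled before block $i$. The message in block $i$ is

$$q(j,s)=\frac{1+s\,z_i(j)\mathbf 1_{\{j\notin J_i\}}}{2M}.$$

During this block,

$$\mu_u(1)-\mu_u(2)=\frac1{2M}\sum_{j\notin J_i}h(j)z_i(j).$$

Since $|J_i|\le t$, this converges in probability to $\theta_i\kappa/4$ as $M\to\infty$. Here $\kappa\ge c/\sqrt k$ is the probability that $k-1$ uniform signs sum to zero. For large $M$, the leaf indicated by $\theta_i$ is thus better by at least $\kappa/8$ with probability at least $7/8$.

Every message has a uniform first coordinate. The sampled indices are therefore independent of $(\theta,z,h)$, and we condition on them. Reveal the following data to the robot:

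- all $\theta_l$ with $l\ne i$;
- all $z_l(j)$ with $l<i$, and $z_i(j)$ for $j\notin J_i$;
- $h(j)$ for every index sampled by the end of block $i$.

The history through block $i$ can be simulated from these data. The revealed coordinates of $z$ are independent of $\theta$. Given these coordinates and $\theta$, the signs $h(j)$ are independent.

For $j\in J_i$, the conditional law of $h(j)$ does not depend on $\theta_i$, because $z_i(j)$ is hidden and uniform. At most $b$ other signs $h(j)$ are revealed. For each, flipping $\theta_i$ changes $\operatorname{sign}\langle\theta,z(j)\rangle$ only if a sum of at least $k/2$ hidden uniform signs takes one particular value. This has probability $O(k^{-1/2})$.

All conditional probabilities of $h(j)=1$ lie in $[1/4,3/4]$. The divergence between the laws of the data under $\theta_i=1$ and $\theta_i=-1$ is therefore $O(b/k)$. For large $C$, their total variation distance is at most $1/2$.

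In each round of block $i$, the robot consequently selects the leaf not indicated by $\theta_i$ with probability at least $1/4$. Its expected gap is at least $(1/4-1/8)\kappa/8\ge ct^{-1/4}$. Averaging over rounds and fixing a realisation of $(\theta,z,h)$ completes the proof. □
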